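# (Almost) Free Incentivized Exploration without a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants to find, with error probability $\delta$, the arm that is best on average over $M$ self-interested bandit learners. At gap $\Delta$ she needs order $Q=\log(1/\delta)/\Delta^2$ pulls of arms that the learners dislike. Shi, Xu, Xiong and Shen (2021) observed that each learner makes order $\log T$ such pulls unpaid in $T$ rounds, so a large population explores almost for free. We determine how much further the cost can fall when every agent has worst-case regret at most $R$ in the game announced to him, bonuses included.

A lottery over contracts, each promising payment on a tiny set of instances, makes every such agent supply order $R$ pulls. The required population falls from $Q/\log T$ to $Q/R$, which is optimal. Up to logarithms, the price per pull falls from a constant to $(R/T)^\alpha$, where $\alpha=1/2$ for two arms and $\alpha=K/(K+1)$ for $K\ge3$ arms. We prove that no lottery over individual contracts achieves a larger exponent. For fixed $M$ and $\delta$ we also find the optimal cost up to constants: it is $\Theta(R\Delta^{1-K}T^{-K/2})$ when $\log T\ll\Delta^{-2}\ll R\ll T$.

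## 1 Introduction

In incentivized exploration, a principal pays agents to pull arms that they would otherwise avoid. Shi et al. (2021) introduced a version with long-lived agents, each learning his own bandit, in which the principal seeks the arm with the highest average mean. Their "Observe-then-Incentivize" (OTI) mechanism uses the lower bound of Lai and Robbins (1985) as a guarantee of supply. An agent with small regret must try every arm logarithmically often, and the principal buys only the remaining pulls.

This leaves two questions. First, the supply per agent is small, so a principal with few agents pays for nearly everything. Is a crowd necessary? Second, OTI regulates agents through one particular protocol, "Take-or-Ban", and its authors ask about alternatives. What can the best protocol achieve?

Our starting point is that the Lai–Robbins bound depends on the game being played, and the principal writes part of that game. An agent explores because his present behavior would be a costly mistake in some instance that he cannot yet exclude. The principal can create such instances by promising a large payment in them. If she draws them at random, she almost never has to pay, whatever the true instance is.

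The resulting "Promise-then-Audit" (PTA) mechanism extracts a constant fraction of an agent's entire regret allowance as exploration. For example, take two arms, two agents with regret $\sqrt T$, and a gap that is a large constant times $T^{-1/4}$. Buying the pulls costs $\Theta(\sqrt T)$, whereas the optimal cost is $\Theta(T^{-1/4})$.

We use one behavioral assumption beyond those of Shi et al.: an agent's regret guarantee applies to his actual payoff, including bonuses. The results rest on three components.

- An entry protocol makes every agent with such a guarantee explore before he can tell whether the promise applies to him.
- A rare sequential audit makes the promise cheap. The agent bears the cost of its beginning and the principal pays for its continuation.
- Lower bounds show that every effective contract must be valuable on some instances, and that bandit data cannot confine this value to arbitrarily small sets.

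## 2 Related Works

**Incentivized exploration.** Paying myopic agents was studied by Frazier et al. (2014) and Wang and Huang (2018). Liu and Ratliff (2024) treat learning agents and minimize the principal's regret. The closest work is Shi et al. (2021), from which we take the setting, the unit bonus and the ban. Jung et al. (2020) prove logarithmic lower bounds on the exploration that an observer can free-ride on. In both of these papers the supply of free pulls is taken as given.

**Regret and information.** Réda et al. (2022) nearly determine the number of samples needed by heterogeneous agents who cooperate. Simchi-Levi and Wang (2023) and Ma et al. (2026) determine how much inference a regret budget permits when the analyst chooses the policy. Theorem 1(b) below is the corresponding standard bound. PTA reaches that frontier, up to constants, although the agents choose their own policies.

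**Exploiting learners.** Braverman et al. (2018), Deng et al. (2019) and Guruganesh et al. (2024) exploit mean-based no-regret algorithms, which the learner can escape by changing algorithms. Our upper bounds apply to every algorithm with small worst-case regret, including the minimax one. The criterion is that of Savage (1951), with a counterfactual benchmark as in policy regret (Arora et al., 2012). Its sensitivity to added options was noted by Chernoff (1954). Contracts that exploit optimism or ambiguity appear in Eliaz and Spiegler (2008) and Dütting et al. (2024). We also borrow the use of rare inspections with large stakes (Becker, 1968) and a mixture inequality from universal coding (Krichevsky and Trofimov, 1981). We know of no earlier upper or lower bounds on the price of exploration obtained through such promises.

## 3 Incentivized Exploration under Announced Contracts

### 3.1 Agents and the Principal

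There are $K\ge2$ arms, $M\ge2$ agents and $T$ rounds. Arm $k$ gives agent $m$ independent Bernoulli rewards with mean $\mu_{k,m}$. Each agent has a clear favorite: his vector of means, or *local game*, lies in

$$\Theta=\bigcup_{j=1}^K\Theta_j,\qquad \Theta_j=\{\theta:\ \theta_j\in[0.6,0.9],\ \ \theta_k\in[0.1,0.5]\text{ for }k\ne j\}.$$

The endpoints are fixed for concreteness. Both sides know $\Theta$ and $T$, and neither knows the local games. The global mean of arm $k$ is $\mu_k=\frac1M\sum_m\mu_{k,m}$. The *global gap* is the difference between the two largest global means.

### 3.2 Contracts and Observation Model

The principal sees all actions and rewards. A *contract* $\Gamma$ posts a bonus in $[0,1]$ on each arm before each round, and the agent receives the bonus of the arm he pulls. The contract may depend on that agent's own history, toss coins and send messages. We write $W$ for the total bonus paid to the agent.

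A *mechanism* consists of a finitely supported lottery over tuples of contracts, one per agent, and a rule for naming an arm at time $T$. The lottery is drawn first, and each agent is shown his contract. He then chooses a strategy, which may use his own history and private coins. If the tuple is fixed, the mechanism has *no lottery*. Its contracts may still toss coins during play.

### 3.3 Objectives

**Agents' objectives.** Let $U_\Gamma(\Pi,\theta)$ be the expected sum of rewards and bonuses earned by strategy $\Pi$ in local game $\theta$. A strategy is *accepting* if it pulls an arm with bonus $1$ whenever there is one. Shi et al. (2021, Lemma 1) derive this behavior from their protocol. We call $\Pi$ *$R$-consistent* for $\Gamma$ if it is accepting and

$$\sup_{\Pi'}U_\Gamma(\Pi',\theta)-U_\Gamma(\Pi,\theta)\le R\qquad\text{for every }\theta\in\Theta. \tag{1}$$

Without bonuses, the left side is the usual regret. An agent may answer each contract with any $R$-consistent strategy.

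The principal may offer only *learnable* contracts, meaning those that have an $(R/2)$-consistent strategy. This makes (1) attainable with room to spare.

**Principal's objectives.** A mechanism is *correct* if it names the best global arm with probability at least $1-\delta$, for all $R$-consistent responses and all instances in $\Theta^M$ with global gap at least $\Delta$. Its *cost* is the supremum of its expected total payment over all such responses and all instances in $\Theta^M$. Both the probability and the expectation include the lottery. The principal knows $R$ and $\Delta$. Let $\mathrm{OPT}$ be the infimum cost of a correct mechanism.

Throughout, we write

$$Q=\frac{\log(1/\delta)}{\Delta^2},\qquad b=\lceil100\log T\rceil,\qquad R_0=K(b+1).$$

We assume $16R_0\le R\le cT$, $\delta\le1/(16K)$ and $\Delta\le1/800$. Positive constants $c,C$ depend only on $K$ unless stated otherwise, and may change between occurrences.

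**Remark.** The agent need not be careless. For a learnable contract, any accepting strategy within a factor of two of the minimax regret is $R$-consistent.

## 4 A Mechanism for Promising Incentives

PTA treats each agent separately. Its parameters are integers $1\le n_0\le n\le R/(16K)$ and a number $\varepsilon\in[R/T,\varepsilon_0]$, where $\varepsilon_0\le1/200$ is a small constant depending on $K$. Set

$$q=\frac{R}{\varepsilon T},\qquad z=\sqrt{\log(1/\varepsilon)},\qquad L_i=2^i\Big\lfloor\frac{\varepsilon T}{16K}\Big\rfloor .$$

Let $J$ be the largest index with $KL_J\le T/8$. Then $1\le J\le\log_2(4/\varepsilon)$ and $(K-1)L_J\ge T/32$.

### 4.1 The "Enter-or-Ban" Protocol

**Ticket.** For each $j$, take a rectangular grid in $\mathbb R^K$ with spacing $s_0=0.1/(z\sqrt{n_0})$ in coordinate $j$ and $s=0.1/(z\sqrt n)$ in the others. Shift it uniformly at random, and let $\Lambda_j$ be its intersection with $\Theta_j$. The *ticket* $\Lambda=\bigcup_j\Lambda_j$ is announced to the agent. Since there are finitely many histories, only finitely many distinct contracts arise.

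**"Enter".** Starting in round 1, the agent is asked to pull each arm $n_0$ times in a prescribed order. Let $\hat\jmath$ be the empirical leader, with ties broken by index. He is then asked to pull every other arm a further $n-n_0$ times. None of these pulls is paid.

**"Ban".** An agent who departs from this schedule is banned from the audit.

### 4.2 The Auditing Phase

After a completed entry, the contract opens an audit with probability $q$. The audit prescribes the following fresh pulls and ends at the first departure from its schedule.

1. Pull each arm $b$ times, and let $j'$ be the leader of these pulls.
2. Pull arm $j'$ a further $\lfloor T/4\rfloor$ times.
3. In block $i=0,1,\dots,J$, pull each arm other than $j'$ exactly $L_i$ times.

Steps 1 and 2 and block 0 are unpaid. After block $i<J$, *test $i$* asks whether some $\lambda\in\Lambda$ satisfies both of the following:

- The sample mean from step 2 is within $z/\sqrt{\lfloor T/4\rfloor}$ of $\lambda_{j'}$.
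- For each $k\ne j'$, the sample mean of arm $k$ in block $i$ is within $z/\sqrt{L_i}$ of $\lambda_k$.

If so, every prescribed pull in block $i+1$ carries bonus $1$. Otherwise the audit ends. An agent whose local game is on his ticket can therefore expect order $T$ paid rounds from an audit.

### 4.3 The Completing Phase

This phase is optional. In each of the last $Kn$ rounds, if some arm has fewer than $n$ pulls, one such arm carries bonus $1$. Banned agents are included. The entry and audit take at most $Kn+Kb+T/2$ rounds, so they finish before this phase begins.

The principal averages the first $n$ rewards of each arm over all agents and names the leader. If any of these rewards is missing, she names an arbitrary arm.

## 5 Theoretical Analysis

### 5.1 Main Results

Define

$$\kappa=\max\Big\{1,\frac{K-1}2\Big\},\qquad \alpha=\frac{K}{2(1+\kappa)}=\begin{cases}1/2,&K=2,\\ K/(K+1),&K\ge3.\end{cases}$$

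The first theorem locates the population at which exploration becomes almost free.

**Theorem 1.**

(a) *If $CQ/R\le M\le Q$, then $\mathrm{OPT}\le CQ\,(R/T)^{\alpha}\log^{K+1}(T/R)$.*

(b) *If $M\le cQ/R$, then $\mathrm{OPT}\ge cQ$.*

(c) *If $M\le cQ/\log T$, then every correct mechanism with no lottery costs at least $cQ$.*

The mechanism in (a) remains correct for all accepting agents, including those who ignore the promise, and then costs $O(Q)$. Assumption (1) is needed only for the savings.

The next theorem shows that $\alpha$ cannot be increased. It concerns a regime in which the bound of Shi et al. is of order $\log T$.

**Theorem 2.** *Fix $M$, and fix $\Delta$ sufficiently small in terms of $K$ and $M$. Let $\delta=1/T$ and $C\Delta^{-2}\log T\le R\le T^{o(1)}$. Then, as $T\to\infty$,*

$$\mathrm{OPT}=T^{-\alpha+o(1)}.$$

When $\delta$ is constant, the principal can tolerate occasional refusals, and the cost is determined up to constants.

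**Theorem 3.** *Fix $M$ and $\delta$. There is $C'=C'(K,M,\delta)$ such that, whenever $C'\log T\le\Delta^{-2}\le R/C'$ and $R\le T/C'$,*

$$\mathrm{OPT}=\Theta\Big(\frac{R}{\Delta^{K-1}\,T^{K/2}}\Big).$$

*The implied constants depend only on $K$, $M$ and $\delta$.*

The three factors have separate causes. A promise must be worth about $R$ to bind the agent. About $\Delta^{-(K-1)}$ promises are needed, one for each belief he might hold at the end of his exploration. Each is collected on about a $T^{-K/2}$ fraction of local games, because $T$ rounds cannot locate a mean more finely than $T^{-1/2}$. At the extreme $R=\Theta(T)$ and $\Delta=\Theta(T^{-1/2})$, a constant fraction of an agent's lifetime costs only $\Theta(\sqrt T)$.

We now state the main steps. All proofs are in the appendices.

### 5.2 Proof Step 1: Effectiveness of "Enter-or-Ban"

We regard each arm's rewards as drawn in advance, so that its first $h$ rewards are defined whether or not they are observed. The following standard change of measure is used twice.

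**Lemma 1.** *Let $\eta\le1/e$. Suppose that an event $A$ depends only on coins whose law is independent of the local game and on the first $h_k$ rewards of each arm $k$. If $\theta,\lambda\in\Theta$ satisfy $|\theta_k-\lambda_k|\le(h_k\log(1/\eta))^{-1/2}$ for all $k$, then*

$$\mathbb P_\theta(A)\le e^{24K}\,\mathbb P_\lambda(A)+\eta.$$

Refusing entry is costly in games on the ticket, and during entry every game resembles one of them. Let $\mathcal B$ be the event that the agent is banned.

**Lemma 2.** *For every ticket, the PTA contract is learnable. For every $R$-consistent strategy and every $\theta\in\Theta_j$,*

$$\mathbb P_\theta\big(\mathcal B\cup\{\hat\jmath\ne j\}\big)\le C\varepsilon+Ke^{-n_0/100}.$$

*If $n_0=n$, then also $\mathbb P_\theta(\mathcal B)\le C\varepsilon$.*

### 5.3 Proof Step 2: Cost of the Audit

**Lemma 3.** *For every local game, and however the agent's strategy depends on the ticket, the expected audit payment is at most*

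$$C\,\varepsilon^{-\kappa}\log^{K+1}(1/\varepsilon)\;R\,\sqrt{n_0}\;n^{(K-1)/2}\,T^{-K/2}.$$

### 5.4 Proof Step 3: Lower Bounds for Arbitrary Contracts

The *plain strategy* accepts unit bonuses. In the remaining rounds it pulls each arm $b$ times and then commits to the leader of those pulls. An agent can afford to switch to it unless he forgoes a valuable promise.

**Lemma 4.** *Let $\Pi$ be $(R/2)$-consistent for $\Gamma$. Let $\tau$ be a stopping time for the agent, and let $A$ be an event known to him at $\tau$. Suppose that $\mathbb E^\Pi_\lambda[W\mathbf 1_A]\le R/4$ for every $\lambda\in\Theta$. Then following $\Pi$, but switching to the plain strategy after $\tau$ on $A$, is $R$-consistent.*

Next, a payment made in one game must also be made in nearby games. Let $N_k$ be the agent's total number of pulls of arm $k$.

**Lemma 5.** *There is a probability measure $\pi$ on $\Theta$ such that, for every contract, strategy, $\lambda\in\Theta$ and nonnegative function $F$ of the run,*

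$$\int\mathbb E_\theta[F]\,d\pi(\theta)\ \ge\ c\,\mathbb E_\lambda\Big[F\prod_{k}(N_k+1)^{-1/2}\Big].$$

*In particular, the left side is at least $cT^{-K/2}\,\mathbb E_\lambda[F]$.*

For $K\ge4$, large promises cost more than Lemma 5 suggests. Either they are verified coarsely, or agents who narrowly fail the verification must be compensated for it.

**Lemma 6.** *If an $R$-consistent strategy has $\mathbb E_\lambda[W]\ge P\ge R$ for some $\lambda\in\Theta$, then*

$$\int\mathbb E_\theta[W]\,d\pi(\theta)\ \ge\ c\,R\,(P/R)^{(K-1)/2}\,(T\log T)^{-K/2}.$$

## 6 Discussions and Future Works

**When regret is evaluated.** Our agent guards against the worst instance after seeing his ticket. If his regret is instead averaged over the ticket, the draw becomes an internal coin of a fixed contract, and Theorem 1(c) restores the full price. The results can therefore also be read as a limit on worst-case regret as a model of strategic agents. It guarantees a supply of free pulls, but it also lets the principal enlarge that supply.

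**Coupled contracts.** Our lower bounds cover contracts that depend on one agent's history. OTI uses all histories in order to adapt to unknown gaps. Treating such contracts requires a definition of regret in the presence of other strategic agents, which we leave open.

**Other regimes.** Theorems 2 and 3 fix $M$. We do not determine the exact joint dependence of the residual cost on $M$ and $\delta$.

## 7 Conclusions

An agent with regret guarantee $R$ in the announced game can be made to supply order $R$ exploratory pulls almost for free, and no more. This lowers the required population from $Q/\log T$ to $Q/R$. The remaining cost is governed by how precisely bandit data can verify a promise. PTA attains its exponent at confidence $1-1/T$ and its exact order at fixed confidence.

## A Preliminaries

The *surplus* of a round is the mean of the pulled arm, plus its bonus, minus $\max_k\theta_k$. A round paid with a unit bonus has surplus at least $0.2$. An unpaid round has surplus at most $0$.

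Let $N_{\rm off}$ count the pulls of arms other than the favorite. Always pulling the favorite gives nonnegative surplus, so every $R$-consistent strategy satisfies

$$\mathbb E_\theta[W]\ge0.1\,\mathbb E_\theta[N_{\rm off}]-R. \tag{2}$$

By Hoeffding's inequality, after $h$ pulls of each arm, a given other arm ties or beats the favorite with probability at most $e^{-h/100}$. For $h=b$ this is at most $1/T$. Hence the plain strategy, started after any history, has the following properties:

- Its expected surplus is at least $-R_0$.
- It commits wrongly with probability at most $K/T$.
- In rounds without a unit bonus, it pulls any given non-favorite arm at most $b+1$ times in expectation.

For $x,y\in[0.1,0.9]$ we use

$$\mathrm{kl}(x,y)\le12(x-y)^2,\qquad |\operatorname{logit}x-\operatorname{logit}y|\le12|x-y|. \tag{3}$$

## B Proof of Lemma 1

Let $\ell$ be the log-likelihood ratio of $\theta$ to $\lambda$ on the specified rewards. Under $\theta$ it is a sum of independent terms. By (3), its mean is at most $12K$, and the squared ranges of its terms sum to at most $144K/\log(1/\eta)$. Hoeffding's inequality gives $\mathbb P_\theta(\ell>24K)\le\eta$. Finally, $\mathbb P_\theta(A,\ \ell\le24K)\le e^{24K}\mathbb P_\lambda(A)$. ∎

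## C Proof of Lemma 2

**Learnability.** The *obedient* strategy completes the entry, follows the audit for as long as it lasts, and then plays the plain strategy. It is accepting. Let $G(\theta)$ be its expected surplus in paid audit rounds.

Its expected losses are at most $Kn$ in the entry, $R_0$ in audit steps 1 and 2, $qKL_0$ in block 0, and $R_0$ afterwards. Each of these is at most $R/16$. The audit uses fresh rewards, so from any point of an unbroken entry, obedience has conditional expected future surplus at least

$$G(\theta)-R/4. \tag{4}$$

Now take any strategy, and couple its audit coin and audit rewards with those of the obedient strategy. Its paid audit rounds form an initial segment of the obedient ones, and each has positive surplus. The completing phase adds at most $Kn\le R/16$. Its expected surplus is therefore at most $G(\theta)+R/16$. By (4), obedience is $(R/2)$-consistent.

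**Games on the ticket.** Let $\lambda\in\Lambda$ be the local game. The tests involve at most $KJ$ sample means. Each misses the corresponding coordinate of $\lambda$ by more than its tolerance with probability at most $2e^{-2z^2}=2\varepsilon^2$. For small $\varepsilon_0$, all tests thus pass with probability at least $1/2$. Block $J$ alone then gives

$$G(\lambda)\ge q\cdot\frac12\cdot\frac T{32}\cdot0.2=\frac{R}{320\,\varepsilon}.$$

Let $\Pi$ be $R$-consistent. Let $\Pi'$ follow $\Pi$, except that it becomes obedient at the first round in which $\Pi$ would break the entry schedule. The two strategies coincide outside $\mathcal B$. On $\mathcal B$, the future surplus of $\Pi$ is at most $R/16$. By (1) and (4),

$$R\ge U_\Gamma(\Pi',\lambda)-U_\Gamma(\Pi,\lambda)\ge\mathbb P_\lambda(\mathcal B)\Big(\frac R{320\,\varepsilon}-\frac{5R}{16}\Big).$$

Since $\varepsilon\le1/200$, it follows that $\mathbb P_\lambda(\mathcal B)\le640\varepsilon$.

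**All other games.** Given $\theta\in\Theta_j$, choose $\lambda\in\Lambda_j$ within $s_0$ of $\theta$ in coordinate $j$ and within $s$ in the others. It exists because every side of $\Theta_j$ is longer than the grid spacing.

The event $\mathcal B\cap\{\hat\jmath=j\}$ depends only on the agent's coins, the first $n_0$ rewards of arm $j$, and the first $n$ rewards of the other arms. Lemma 1 with $\eta=\varepsilon$ bounds its probability under $\theta$ by $C\varepsilon$. Adding $\mathbb P_\theta(\hat\jmath\ne j)\le Ke^{-n_0/100}$ proves the first bound. If $n_0=n$, Lemma 1 applies to $\mathcal B$ itself. ∎

## D Proof of Lemma 3

Draw in advance the rewards of a complete audit. They are independent of the ticket. Whatever the agent does, he is paid in block $i+1$ only if the audit is opened and test $i$ passes on these rewards.

Given the rewards, test $i$ passes only if one of the $K$ shifted grids meets a fixed box of volume

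$$\frac{2z}{\sqrt{\lfloor T/4\rfloor}}\Big(\frac{2z}{\sqrt{L_i}}\Big)^{K-1}.$$

The expected number of points of one grid in this box is its volume divided by $s_0s^{K-1}$. Block $i+1$ costs at most $2KL_i$. The expected payment is therefore at most

$$C\,q\,z^{2K}\sqrt{n_0/T}\;n^{(K-1)/2}\sum_{i<J}L_i^{(3-K)/2}.$$

For $K=2$ the sum is at most $C\sqrt T$. For $K\ge3$ it is at most $C\log(1/\varepsilon)(\varepsilon T)^{(3-K)/2}$. Substituting $q=R/(\varepsilon T)$ and $z^2=\log(1/\varepsilon)$ gives the claim. ∎

## E Proof of Lemma 4

The new strategy is accepting, and it differs from $\Pi$ only after $\tau$ on $A$. There, the surplus of $\Pi$ is at most $W$, while the plain strategy has conditional expected surplus at least $-R_0$. The regret in any game $\lambda$ is thus at most

$$R/2+\mathbb E^\Pi_\lambda[W\mathbf 1_A]+R_0\le R.\qquad∎$$

## F Proof of Lemma 5

Let $\mathcal I$ be $[0.1,0.5]$ or $[0.6,0.9]$. Let $\nu_{\mathcal I}$ put mass $1/3$ on each endpoint and spread the remaining $1/3$ uniformly. Let $f$ be the Bernoulli likelihood of a sequence of length $N$. We claim that

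$$\int f\,d\nu_{\mathcal I}\ge c\,(N+1)^{-1/2}\max_{\mathcal I}f.$$

This is immediate if the maximum is attained at an endpoint. Otherwise it is attained at the sample mean $x$, and $f(y)=f(x)e^{-N\mathrm{kl}(x,y)}$. By (3), $f(y)\ge e^{-1}f(x)$ for all $y\in\mathcal I$ within $0.1/\sqrt{N+1}$ of $x$. These points have mass at least $c/\sqrt{N+1}$, which proves the claim.

Let $\pi$ be the average over $j$ of the corresponding product measures on $\Theta_j$. The density of a run is the product of its $K$ reward likelihoods and a factor that does not depend on the local game. Apply the claim in each coordinate of the box containing $\lambda$, multiply by $F$ and that factor, and integrate over runs. ∎

## G Proof of Lemma 6

Let $\lambda\in\Theta_j$, $C_0=e^{24K}$ and $H=\lceil80C_0RT/P\rceil$. Since $P\le T$, it suffices to prove the lower bound

$$cR\,(\log T)^{-K/2}\,T^{-1/2}H^{-(K-1)/2}.$$

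If $\mathbb E_\lambda[W\mathbf 1\{N_{\rm off}<H\}]\ge P/2$, this follows from Lemma 5 with $F=W\mathbf 1\{N_{\rm off}<H\}$.

Otherwise, since $W\le T$, we have $\mathbb P_\lambda(N_{\rm off}\ge H)\ge P/(2T)$. This event depends only on coins, the first $T$ rewards of arm $j$, and the first $H$ rewards of each other arm. Consider any $\theta\in\Theta_j$ with

$$|\theta_j-\lambda_j|\le(T\log T)^{-1/2},\qquad|\theta_k-\lambda_k|\le(H\log T)^{-1/2}\quad(k\ne j).$$

Lemma 1, with $\eta=1/T$ and the roles of the two games exchanged, gives

$$\mathbb P_\theta(N_{\rm off}\ge H)\ge\frac1{C_0}\Big(\frac P{2T}-\frac1T\Big)\ge\frac{P}{4C_0T}.$$

Hence $\mathbb E_\theta[N_{\rm off}]\ge20R$, and (2) gives $\mathbb E_\theta[W]\ge R$. Such games $\theta$ have $\pi$-mass at least $c(\log T)^{-K/2}T^{-1/2}H^{-(K-1)/2}$. ∎

## H Proof of Theorem 1

**Part (a).** Run PTA with the completing phase and

$$n_0=n=\Big\lceil\frac{\log(2K/\delta)}{M\Delta^2}\Big\rceil,\qquad\varepsilon=(R/T)^\alpha.$$

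The hypotheses give $n\le R/(16K)$, $Mn\le CQ$ and $R/T\le\varepsilon\le\varepsilon_0$. Every accepting agent ends with at least $n$ pulls of each arm. By Hoeffding's inequality, the error probability is at most

$$Ke^{-Mn\Delta^2}\le\delta/2. \tag{5}$$

The completing phase pays only banned agents, so by Lemma 2 it costs at most $C\varepsilon n$ per agent. Since $n\le R$,

$$\varepsilon^{-\kappa}R\,(n/T)^{K/2}\le n\,\varepsilon^{-\kappa}(R/T)^{K/2}=n\varepsilon.$$

Lemma 3 therefore bounds the audit payment by $Cn\varepsilon\log^{K+1}(1/\varepsilon)$ per agent. Summing over agents proves (a).

**Hard instances.** Choose $\sigma_1,\dots,\sigma_M\in\{1,-1,-2\}$ with sum zero, with $\sigma_1=1$, and with at least half equal to $1$. The value $-2$ is used once if $M$ is odd. In the *base instance*, agent $m$ has means

$$(0.46+0.16\sigma_m,\ \ 0.46-0.16\sigma_m,\ \ 0.46,\dots,0.46).$$

All global means are equal. Changing each coordinate by at most $0.02$ keeps every local game in its box.

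Obtain $\mu^{(1)}$ by raising arm 1 by $\Delta$ for every agent. Let $\mathcal A$ be a set of agents with $\sigma_m=1$ such that $d=2M\Delta/|\mathcal A|\le0.01$. For $k\ge2$, obtain $\mu^{(k)}$ from $\mu^{(1)}$ by raising arm $k$ by $d$ for the agents in $\mathcal A$. For every $k\ge1$, the best global arm of $\mu^{(k)}$ is $k$, with gap $\Delta$.

Suppose that the error probability is at most $\delta'$ under both $\mu^{(1)}$ and $\mu^{(2)}$. We use two standard facts (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). The two errors of a test sum to at least $\frac12e^{-\mathrm{KL}}$. The divergence between two laws of a run is the sum of the per-pull divergences, weighted by expected pull counts. With (3), they give

$$\sum_{m\in\mathcal A}\mathbb E_{\mu^{(1)}}[N_{2,m}]\ge\frac{\log(1/(4\delta'))}{12d^2}, \tag{6}$$

where $N_{k,m}$ counts agent $m$'s pulls of arm $k$. If $|\mathcal A|\ge M/4$ and $\delta'=\delta$, the right side is at least $c_0Q$ for an absolute constant $c_0>0$.

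**Part (b).** Let $\mathcal A$ contain all agents with $\sigma_m=1$. By (2) and (6), every correct mechanism costs at least

$$0.1\,c_0Q-MR. \tag{7}$$

This proves (b).

**Part (c).** Fix an $(R/2)$-consistent strategy for each agent's contract. Call an agent *expensive* if his strategy has $\mathbb E_\lambda[W]>R/4$ for some $\lambda\in\Theta$.

Suppose that at least $M/4$ agents are expensive. Giving each of them such a game shows that the cost is at least $MR/16$. Together with (7), the cost is at least $0.1\,c_0Q/17$.

Otherwise, the agents with $\sigma_m=1$ who are not expensive form a set $\mathcal A$ of size at least $M/4$. By Lemma 4, they may all play the plain strategy from the start. In expectation, at most $M(b+1)$ of their pulls of arm 2 lack a unit bonus. By (6), the cost is at least $c_0Q-M(b+1)$, which proves (c). ∎

## I Proof of Theorem 2

The upper bound is Theorem 1(a). For the lower bound, take a correct mechanism. For each contract $\Gamma$ that agent 1 may receive, fix an $(R/2)$-consistent strategy $\Pi_\Gamma$, and let

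$$P_\Gamma=\max_{\lambda\in\Theta}\mathbb E_\lambda^{\Pi_\Gamma}[W].$$

Fix any $R$-consistent responses for the other agents.

*Case 1: $P_\Gamma>T^\alpha$ with probability at least $1/2$.* Let agent 1 play $\Pi_\Gamma$. Apply Lemma 5 if $K=2$ and Lemma 6 if $K\ge3$. The payment, averaged over the lottery and over $\theta\sim\pi$, is at least

$$T^{\alpha\kappa-K/2-o(1)}=T^{-\alpha-o(1)}.$$

Since $\pi$ does not depend on $\Gamma$, some single local game attains this bound.

*Case 2: $P_\Gamma\le T^\alpha$ with probability at least $1/2$.* On receiving such a contract, let agent 1 play the plain strategy with probability $T^{-\alpha}$. In all other cases he plays $\Pi_\Gamma$. The expected payment forgone is at most $1\le R/4$, so this response is $R$-consistent by Lemma 4.

Let $E$ be the event that he plays the plain strategy. It is decided before any reward is drawn, and $\mathbb P(E)\ge T^{-\alpha}/2$. Conditionally on $E$, the error probability is at most $2T^{\alpha-1}$. Apply (6) to the conditional laws with $\mathcal A=\{1\}$:

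$$\mathbb E_{\mu^{(1)}}[N_{2,1}\mid E]\ge\frac{\log(T^{1-\alpha}/8)}{48M^2\Delta^2}\ge b+2.$$

The last inequality holds for small $\Delta$ and large $T$. In expectation, at most $b+1$ of these pulls lack a unit bonus. The cost is therefore at least $\mathbb P(E)\ge T^{-\alpha}/2$. ∎

## J Proof of Theorem 3

In this proof, constants may depend on $K$, $M$ and $\delta$.

**Upper bound.** Run PTA without the completing phase. Choose constants $\varepsilon$ and $n_0$ so that the first bound in Lemma 2 is at most $\delta/(4M)$. Let

$$n=\max\Big\{n_0,\Big\lceil\frac{\log(2K/\delta)}{M\Delta^2}\Big\rceil\Big\}.$$

These parameters are allowed when $C'$ is large.

For every ticket, $\mathbb E[W]\le qT=R/\varepsilon$. By (2) and Markov's inequality,

$$\mathbb P(N_{\rm off}>T/2)\le\frac{40R}{\varepsilon T}\le\frac{\delta}{4M}.$$

So, with probability at least $1-\delta/2$, every agent pulls each non-favorite arm $n$ times during entry and pulls his favorite at least $T/2\ge n$ times overall. With (5), the mechanism is correct. Lemma 3 bounds its cost by $O(R\Delta^{1-K}T^{-K/2})$.

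**Lower bound.** Take a correct mechanism, and fix $\Pi_\Gamma$ and the other agents' responses as in Appendix I. Put $d=2M\Delta$ and $h=\lfloor c_1\Delta^{-2}\rfloor$, where $c_1$ is small enough that

$$d\sqrt{18h}\le\frac1{16K}.$$

For large $C'$ we have $h\ge b$ and $d\le0.01$. Since $R\Delta^{1-K}T^{-K/2}\le\Delta^{-1}$, we are done if the cost is at least $h/16$. Assume that it is smaller.

Let $w=\sqrt{\log(32K)/(2h)}$. Let $Y$ be a grid of spacing $3w$ in $\{0\}\times[0,0.01]^{K-1}$, so that $|Y|\ge c\Delta^{1-K}$. For $y\in Y$, modify the base instance by adding $y$ to agent 1's means and subtracting it from agent 2's. The global means remain equal. From this instance, form $\mu^{(k)}(y)$ as before, with $\mathcal A=\{1\}$.

Let $\tau$ be the first round by which agent 1 has pulled each of the arms $2,\dots,K$ at least $h$ times. Let $V_y$ be the event that, for each of these arms, the mean of its first $h$ rewards is within $w$ of $\mu^{(1)}_{k,1}(y)$. The events

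$$A_y=V_y\cap\{\tau\le T\},\qquad y\in Y,$$

are pairwise disjoint and known to the agent at $\tau$. Say that $\Gamma$ *covers* $y$ if $\mathbb E_\lambda^{\Pi_\Gamma}[W\mathbf 1_{A_y}]>R/4$ for some $\lambda\in\Theta$.

*Claim: each $y\in Y$ is covered with probability at least $1/2$.*

Suppose that this fails for some $y$. If his contract does not cover $y$, let agent 1 follow $\Pi_\Gamma$ and switch to the plain strategy after $\tau$ on $A_y$. Otherwise let him follow $\Pi_\Gamma$ throughout. By Lemma 4, this response is $R$-consistent.

Under $\mu^{(1)}(y)$, each of the following events has probability at most $1/16$:

- $V_y$ fails, by Hoeffding's inequality.
- The plain strategy commits wrongly, by Appendix A.
- $W\ge h$, by Markov's inequality and the assumed cost.

Hence, with probability at least $1/4$, the contract does not cover $y$ and none of these events occurs. In that case some arm $k\ge2$ has $N_{k,1}\le3h$. This is clear if $\tau$ is never reached. Otherwise the arm pulled at $\tau$ has exactly $h$ pulls at that time. Afterwards it receives at most $b$ pulls without a unit bonus and fewer than $h$ with one.

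Therefore, for some fixed $k\ge2$, the event

$$D=\{N_{k,1}\le3h\text{ and the principal names arm }1\}$$

has probability at least $1/(4K)-\delta\ge3/(16K)$ under $\mu^{(1)}(y)$. This event depends on agent 1's arm $k$ only through its first $3h$ rewards. By Pinsker's inequality and (3), passing to $\mu^{(k)}(y)$ changes its probability by at most $d\sqrt{18h}\le1/(16K)$. The error probability under $\mu^{(k)}(y)$ is then at least $1/(8K)>\delta$. This contradiction proves the claim.

Finally, let agent 1 always play $\Pi_\Gamma$. By disjointness and Lemma 5,

$$\int\mathbb E^{\Pi_\Gamma}_\theta[W]\,d\pi\ \ge\ \sum_{y\in Y}\int\mathbb E^{\Pi_\Gamma}_\theta[W\mathbf 1_{A_y}]\,d\pi\ \ge\ cRT^{-K/2}\cdot\#\{y:\Gamma\text{ covers }y\}.$$

Average over the lottery and apply the claim. Some local game then has expected payment at least $cRT^{-K/2}|Y|/2=\Omega(R\Delta^{1-K}T^{-K/2})$. ∎
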